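# Functional Source Coding of Deep Neural Networks and the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stored neural network only has to reproduce its input–output map, and usually only approximately. This paper determines how many bits per weight that requires for wide, deep feedforward networks with independent weights from a finite set, general activation functions, and biases. The decoder is unrestricted. As depth grows, the answer has a limit that is the same for every relative distortion in $(0,1)$. It is the full entropy of a weight in the chaotic phase of signal propagation, and zero in the ordered phase and at the edge of chaos. In the chaotic phase, even a code that explains one percent of the output variance saves only a bounded number of layers over lossless storage. For odd activations without biases this holds with a single output as well. The converse rests on a rigidity theorem: if two typical chaotic networks have even weakly correlated outputs, either one nearly determines the early layers of the other.

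## I. Introduction

Basu and Varshney [1] observed that the labels of hidden nodes are irrelevant to inference, and designed lossless codes that discard them. For width $N$, this saves about $N\log N$ of the order $N^2$ bits in each layer. Their benchmark is the entropy of a weighted graph, and they close by proposing the study of functional quantization. Two questions remain. Could a code for the *function* be much shorter than a code for the graph? How much more is saved if the function may be approximated?

Earlier work answers neighboring questions. Gao et al. [2] formulated rate–distortion theory for model compression and proved a bound that is tight for linear models. Koike-Akino [3] measured functional rate–distortion gains in trained networks. Capacities [4] and covering numbers [5] give the order of magnitude of worst-case description lengths. Identifiability theorems [6], [7] concern exact equality of functions and give no information at constant distortion. Closest to this paper are two statistical-physics studies. Li and Saad [8] analyze random perturbations of a reference network. Barbier et al. [9] use the replica method to predict that shallow layers are learned first; beyond two hidden layers they assume that the first three Hermite coefficients of the activation vanish.

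Wide random networks have an ordered phase, in which small perturbations decay with depth, and a chaotic phase, in which they grow [10], [11]. Sensitivity to perturbations does not by itself bound the rate. A converse must exclude unrelated weights that happen to compute nearly the same function, including weights chosen with full knowledge of the original network.

Our first contribution is such a converse. In the chaotic phase, lossy coding saves $O(N^2)$ bits in total, whatever the depth. In every phase the entropy of the function agrees to first order with that of the weights, so the representations of [1] are succinct even against this stricter benchmark. Our second contribution is a code showing that outside the chaotic phase the number of bits per weight tends to zero. Compressibility therefore changes discontinuously at the edge of chaos.

Several ingredients are borrowed. Splitting an activation into a linear part and a residual is standard in the random-matrix theory of networks [12], and we use Wick calculus [13]. The principle that small tensor contractions force jointly Gaussian behavior comes from the fourth-moment theorems [14]. Lem. 2 is in the spirit of the bounds of Mingo and Speicher [15]. The use of exterior powers for matrix products follows the theory of Lyapunov exponents [16], and comparing trees by their edge flattenings is an idea from phylogenetics [17].

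### A. Overview

Sec. II defines the model and the rate. Sec. III represents typical networks by tensors, and Sec. IV proves rigidity for arbitrary pairs of them. Sec. V gives the entropy bound, the compression algorithm, and the phase transition (Thm. 11). Sec. VI concludes. Technical proofs are in the Appendix.

## II. Feedforward Neural Network Structure

A network has an input layer and $L$ further layers, each with $N$ nodes. It computes $f(x)=x^L$, where
$$x^0=x\sim\mathcal N(0,I_N),\qquad x^l=\sigma(W^lx^{l-1}+b^l).$$
The entries of $\sqrt N\,W^l$ have a finitely supported law $\mu$ with mean $0$, variance $1$, and entropy $H$ bits. The biases have a finitely supported law $\nu$. All weights and biases are independent.

The activation $\sigma$ is not affine. It consists of finitely many $C^2$ pieces with bounded first and second derivatives, and it may jump between pieces. Its values at breakpoints are immaterial. This class contains ReLU, GELU, tanh, sign, and quantized activations. We absorb the gain into $\sigma$ and work at a fixed point of the signal power:
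$$E\,\sigma(Z+b)^2=1,\qquad Z\sim\mathcal N(0,1),\ b\sim\nu .$$
The limit $N\to\infty$ is always taken with $L$ fixed. Constants $C,\kappa>0$ may change from line to line but never depend on $N$ or $L$.

**Definition 1.** Let $K(t)=E\,\sigma(Z+b)\sigma(Z'+b)$, where $Z,Z'$ are standard Gaussians with correlation $t$, and let $\chi=K'(1)$. The network is *ordered* if $\chi<1$, *critical* if $\chi=1$, and *chaotic* if $\chi>1$.

The function $K$ is a power series with nonnegative coefficients, and $K(1)=1$. We have $\chi=E\,\sigma'(Z+b)^2$ if $\sigma$ is continuous, and $\chi=\infty$ if it jumps. Put
$$V_0=1,\qquad V_l=1-K(1-V_{l-1}).$$
Then $V_l>0$ is the limiting variance over inputs of an average node in layer $l$. The sequence is nonincreasing, and convexity of $K$ gives $\inf_lV_l>0$ when $\chi>1$.

**Definition 2.** Let $\|f\|^2=E_x|f(x)|^2/N$. A codebook of functions $\mathbb R^N\to\mathbb R^N$ *succeeds* if it contains some $\phi$ with $\|f-\phi\|^2\le DV_L$. The *functional rate* $R_L(D)$ is the infimum of those $R$ for which codebooks of size $2^{RN^2}$ can succeed with probability tending to $1$.

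Distortion is measured relative to the output variance, so a constant function never suffices when $D<1$, even if $V_L$ is tiny. Lossless coding gives $R_L(D)\le LH$.

The input of a node is an offset $y$, which does not depend on $x$, plus a fluctuation. For layer $l$, define coefficients depending on $(y,b)$ by the Hermite expansion
$$\sigma\big(b+y+\sqrt{V_{l-1}}\,t\big)=c_0+\sqrt{V_l}\sum_{k\ge1}c_k\frac{\mathrm{He}_k(t)}{\sqrt{k!}} .\tag{1}$$
Write $c=(c_k)_{k\ge1}$ and $\beta^2=\sum_{k\ge2}c_k^2$. For $y\sim\mathcal N(0,1-V_{l-1})$ and $b\sim\nu$, we have $Ec_0^2=1-V_l$ and $E|c|^2=1$. Set
$$\alpha_l=Ec_1^2,\qquad \gamma_l=E\sum_{k\ge2}kc_k^2=\frac{V_{l-1}}{V_l}\big(K'(1)-K'(1-V_{l-1})\big).$$
Note that $1-\alpha_l=E\beta^2\le\gamma_l$.

**Lemma 1.**

(a) If $V_L\ge V>0$, then in every layer $P(\beta^2\le t)\le Ct^\kappa$ and $1-\alpha_l\ge1/C$. The constants depend only on $\sigma,\nu,V$.

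(b) If $\chi\le1$, then $\sum_kkc_k^2\le C$ for all $(y,b)$, and $\gamma_l\le C/l$. If $\chi<1$, then $\gamma_l\le C\chi^{l/2}$.

*Proof.* (a) The quantity $V_l\beta^2$ is the squared distance from $\sigma$ to the affine functions in $L^2(\mathcal N(b+y,V_{l-1}))$. Fix a bounded interval on which $\sigma$ is not affine. The Gaussian density there is at least $e^{-Cy^2}/C$, so $\beta^2\ge e^{-Cy^2}/C$. Both claims follow because $y$ is Gaussian with variance at most $1$.

(b) Here $\sigma$ is Lipschitz, and convexity of $K$ gives $V_l\ge V_1V_{l-1}$. Differentiating (1) in $t$ therefore bounds $\sum kc_k^2$. Let
$$\Delta(s)=K'(1)-K'(1-s)=\tfrac12E\big(\sigma'(Z+b)-\sigma'(Z'+b)\big)^2,$$
where $Z,Z'$ have correlation $1-s$. The derivative $\sigma'$ is nonconstant and is a step function plus a Lipschitz function. Hence $\Delta(s)\asymp s^\omega$ on $(0,1]$, with $\omega=1/2$ if $\sigma'$ jumps and $\omega=1$ otherwise. Thus $\gamma_l\le CV_{l-1}^\omega$. The identity $V_l=\chi V_{l-1}-\int_0^{V_{l-1}}\Delta$ gives both $V_l\le\chi^l$ and $V_l^{-\omega}\ge V_{l-1}^{-\omega}+1/C$. ∎

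## III. Representing Networks by Tensors

We first bound flattenings of tree-shaped tensors and then use these tensors to represent a network. Write $\tilde O(X)$ for a quantity at most $N^{o(1)}X$ in absolute value. Write $X\approx Y$ for $X=Y+\tilde O(N^{-1/8})$, and $X\lessapprox Y$ for $X\le Y+\tilde O(N^{-1/8})$. For matrices, $\|\cdot\|$ is the operator norm. For vectors and tensors, $|\cdot|$ is the Euclidean norm.

### A. Tensor Families

A tensor in $(\mathbb R^N)^{\otimes n}$ has $n$ *legs*. For a set $S$ of legs, the *flattening* $u^S$ is the matrix whose rows are indexed by the legs in $S$ and whose columns are indexed by the others. We call $S$ *proper* if both $S$ and $S^c$ are nonempty.

**Definition 3.** An $N\times N$ matrix is *admissible* if its norm is $\tilde O(1)$ and its entries are $\tilde O(N^{-1/2})$. Families of $N$ tensors are built in a bounded number of steps of two kinds.

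- A *sum family* is $u_i=\sum_pA_{ip}v_p$, where $A$ is admissible and $(v_p)$ is the standard basis or a product family.
- A *product family* is $v_p=\lambda_p\,u^1_p\otimes\dots\otimes u^k_p$, where $k\ge2$, $\lambda_p=\tilde O(1)$, and the $u^s$ are sum families. Its legs may be put in any fixed order.

**Lemma 2.** Let $v,v'$ be product families on the same legs, and let $S$ be proper.

(a) Every family $u$ of either kind satisfies $|\sum_pt_pu_p|=\tilde O(|t|)$.

(b) For any matrices $M_p$, $\ \|\sum_pv_p^S\otimes M_p\|=\tilde O(\max_p\|M_p\|)$.

(c) Proper flattenings of members of a sum family have norm $\tilde O(N^{-1/2})$.

(d) For every $q$, $\ \sum_p|\langle v_p,v'_q\rangle|=\tilde O(1)$.

*Proof.* For (a), the two steps act on Gram matrices by $\Gamma\mapsto A\Gamma A^T$ and by Hadamard products. Both preserve the bound $\tilde O(1)$ on the norm.

We prove (b) by induction. Let $u_i=\sum_pA_{ip}v_p$, where $v$ is the basis or already satisfies (b). If $S$ contains a leg of $u$, then
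$$\Big\|\sum_iu_i^S(u_i^S)^T\Big\|=\tilde O(1).\tag{2}$$
When $S$ contains all legs, this is (a). Otherwise the block row $[u_1^S\cdots u_N^S]$ equals $\sum_pv_p^S\otimes(A_{1p},\dots,A_{Np})$ up to column order, and (b) applies.

Now flatten a product family along a proper $S$. There are two different factors, the first with a leg in $S$ and the second with a leg in $S^c$. Call their flattenings $X_p$ and $Y_p$, and absorb $\lambda_p$ and the other factors into $M_p$. Write
$$X_p\otimes Y_p\otimes M_p=(X_p\otimes I\otimes I)(I\otimes I\otimes M_p)(I\otimes Y_p\otimes I).$$
The sum over $p$ is then a block row times a block diagonal times a block column. Its norm is at most
$$\Big\|\sum_pX_pX_p^T\Big\|^{1/2}\max_p\|M_p\|\,\Big\|\sum_pY_p^TY_p\Big\|^{1/2},$$
and (2) completes the induction.

Part (c) is (b) with $M_p=A_{ip}$. For (d), let $S$ be the legs of the first factor of $v'$, so that $(v'_q)^S$ has rank one. Apply (b) with $M_p=\operatorname{sign}\langle v_p,v'_q\rangle$. ∎

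For a tensor $u$, let $I(u)=\sum u_{p_1\dots p_n}\,{:}x_{p_1}\cdots x_{p_n}{:}$ be its Wick polynomial. Extend $I$ linearly to sums of tensors of different orders, and put $(u,u')=E_xI(u)I(u')$. We use three facts [13, Chs. 3 and 5]:

- $(u,u')$ is the sum of the full contractions of $u$ with $u'$ over all bijections between their legs.
- $I(u)I(u')$ is the sum of $I$ of the contractions over all partial matchings of their legs.
- On Gaussian polynomials of bounded degree, all $L^p$ norms with $2\le p<\infty$ are equivalent, uniformly in $N$.

**Lemma 3.** Let $u,u'$ each be a sum of boundedly many members of sum families. For $k,m\ge1$,
$$(u^{\otimes k},u'^{\otimes m})=\delta_{km}\,k!\,(u,u')^k+\tilde O(N^{-1/2}).$$
If $(u,u)=1+\tilde O(N^{-1/2})$, then $\mathrm{He}_k(I(u))=I(u^{\otimes k})+\tilde O(N^{-1/2})$ in $L^2$.

*Proof.* Expand into homogeneous components. Suppose two factors are joined along a nonempty proper subset of the legs of one of them. By Lem. 2(c), contracting these two first gives norm $\tilde O(N^{-1/2})$. Further contractions are submultiplicative in Euclidean norm. So only matchings that pair whole factors contribute beyond the error term. This proves the first formula. It also gives
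$$I(u)I(u^{\otimes k})=I(u^{\otimes(k+1)})+k(u,u)I(u^{\otimes(k-1)})+\tilde O(N^{-1/2}),$$
which is the Hermite recursion. The second formula follows by induction and equivalence of norms. ∎

### B. Typical Networks

We build the representation from a polynomial $\tau$ that approximates $\sigma$ in $L^2$ of the law of $Z+b$ and has the same normalization. For fixed $\tau$, every $\tilde O$ below hides only a power of $\log N$. We let $\tau\to\sigma$ so slowly as $N\to\infty$ that these factors remain $N^{o(1)}$. In the construction, $c_k,V_l,\alpha_l$ are those of $\tau$. The last two differ from those of $\sigma$ by $o(1)$.

Let $\mathcal N_l$ be the nodes of layer $l$, and let $\operatorname{avg}_l$ denote an average over them. Nodes in layers $1,\dots,L$ are called *neurons*. For an input node $p$, let $h_p=r_p$ be the $p$th basis vector, with $c_0(p)=0$ and $\beta_p=1$. For a neuron $i\in\mathcal N_l$, put $y_i=\sum_jW^l_{ij}c_0(j)$, take $c_k(i)$ and $\beta_i$ from (1) at $(y_i,b_i)$, and define
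$$z_i=\sum_jW^l_{ij}h_j,\qquad r_i=\frac1{\beta_i}\sum_{k\ge2}\frac{c_k(i)}{\sqrt{k!}}z_i^{\otimes k},\qquad h_i=c_1(i)z_i+\beta_ir_i .$$
Thus $z_i$ represents the fluctuating input of the neuron, and $r_i$ its nonlinear residual.

Unrolling the linear parts gives $z_i=\sum_pA_{ip}r_p$ and $h_i=\sum_pB_{ip}r_p$. Write $a_i$ for row $i$ of $A$, and $A^l,B^l$ for the rows in layer $l$. With $Y^l=\operatorname{diag}(c_1(i))W^l$, their nonzero blocks on the columns $\mathcal N_k$ are
$$A^{l,k}=W^lY^{l-1}\cdots Y^{k+1}\operatorname{diag}(\beta_p)\quad(k<l),\qquad B^{l,k}=Y^l\cdots Y^{k+1}\operatorname{diag}(\beta_p)\quad(k\le l).$$
Let $\Omega^l$ be the diagonal matrix with $\Omega^l_{pp}=\beta_p^2\alpha_{k+1}\cdots\alpha_l$ for $p\in\mathcal N_k$, $k\le l$, and zero on later layers. Finally, put $\hat f=(I(h_i))_{i\in\mathcal N_L}$.

**Lemma 4.** Fix $\epsilon\in(0,1)$. With probability tending to $1$, a network satisfies the following in every layer. We then call it *typical*.

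- **(T1)** $\|W^l\|,\ y_i,\ c_0(i),\ |c(i)|,\ 1/\beta_i$ are $\tilde O(1)$, and $A_{ip}=\tilde O(N^{-1/2})$.
- **(T2)** The entries of $(A^l)^TA^l-\Omega^{l-1}$ and $(B^l)^TB^l-\Omega^l$ are $\tilde O(N^{-1/2})$. So is $\operatorname{avg}_l\beta_i^2-(1-\alpha_l)$, and hence so is $\operatorname{tr}\Omega^l/N-1$.
- **(T3)** For any neurons $i,j$, both $\langle a_i,a_j\rangle$ and $(z_i,z_j)$ equal $\delta_{ij}+\tilde O(N^{-1/2})$.
- **(T4)** For *every* symmetric $M$ with entries $\tilde O(1)$ and $\sum|M_{pq}|=\tilde O(N)$,
$$\operatorname{avg}_l\big(a_i^TMa_i-\operatorname{tr}(\Omega^{l-1}M)/N\big)^2=\tilde O(N^{-1/2}).$$
- **(T5)** $\|f-c_0-\sqrt{V_L}\hat f\|=o(1)$, where $c_0=(c_0(i))_{i\in\mathcal N_L}$. The empirical law of $c(i)\in\ell^2$ over a layer is within $o(1)$, in 2-Wasserstein distance, of the law of $c$ for $\sigma$.
- **(T6)** $W^l$ has probability $2^{-(H+o(1))N^2}$.
- **(T7)** For $k<l$, each of $Y^l\cdots Y^{k+1}$, $W^lY^{l-1}\cdots Y^{k+1}$, and $B^{l,k}$ has squared Frobenius norm at most $2N$. The square of its $\lceil\epsilon N\rceil$th largest singular value is at most $(3/\epsilon)e^{-\epsilon(l-k)/2}$.

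The proof is in the Appendix.

## IV. Pairs of Networks

Take any two typical networks, and mark the second with primes. No independence is assumed, and all estimates in this section are deterministic and uniform over the pair. Define
$$G_{pq}=(r_p,r'_q),\qquad g_i=G^Ta_i,\qquad Q_{ij}=(z_i,z'_j)=\langle g_i,a'_j\rangle .$$

**Proposition 5.**

(a) Every row and column of $G$ has $\ell^1$ norm $\tilde O(1)$. If $p$ or $q$ is an input node, then $G_{pq}=\delta_{pq}$.

(b) For neurons $p,q$,
$$G_{pq}=\sum_{k\ge2}\frac{c_k(p)c'_k(q)}{\beta_p\beta'_q}Q_{pq}^k+\tilde O(N^{-1/2}).$$
In particular, $|G_{pq}|\le Q_{pq}^2+\tilde O(N^{-1/2})$.

(c) For any set $P$ of $\tilde O(N^{1/4})$ neurons, $\sum_{q\in P}Q_{pq}^2\lessapprox\min(1,|g_p|^2)$ and $\sum_{p\in P}Q_{pq}^2\lessapprox1$.

*Proof.* By (T1) the blocks $A^{l,k}$ are admissible. So in each layer the $z_i$ are sums of sum families, and the $r_i$ are sums of product families with no component of order one. Lem. 2(d) gives (a). Lem. 3 gives the formula in (b). The inequality follows by Cauchy–Schwarz, since $|Q_{pq}|\le1+\tilde O(N^{-1/2})$. By (T3), the Gram matrices of $(z_q)_{q\in P}$, $(z'_q)_{q\in P}$ and $(a'_q)_{q\in P}$ are within $\tilde O(N^{-1/4})$ of the identity in norm. Part (c) is therefore Bessel's inequality. ∎

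The next quantities measure how much of the first network the second can express:
$$\theta_p=\sum_qG_{pq}^2,\qquad \psi_{l+1}=\frac1N\sum_p\Omega^l_{pp}\theta_p\quad(0\le l\le L).$$
For a neuron $p$, let $\pi(p)$ be a neuron $q$ that maximizes $|Q_{pq}|$, and put $s_p=Q_{p\pi(p)}$. For an input node, let $\pi(p)=p$ and $s_p=1$.

**Lemma 6.** Every node satisfies
$$\theta_p\lessapprox s_p^2\lessapprox1,\qquad \sum_{q\ne\pi(p)}G_{pq}^2\lessapprox(1-\theta_p)^2.\tag{3}$$
Moreover, for $1\le l\le L$,
$$\operatorname{avg}_l(|g_i|^2-\psi_l)^2=\tilde O(N^{-1/2}),\qquad \psi_{l+1}\lessapprox\alpha_l\psi_l+(1-\alpha_l)\psi_l^2.\tag{4}$$

*Proof.* For input nodes, (3) is trivial. For a neuron $p$, let $P$ consist of $\pi(p)$ and all $q$ with $|G_{pq}|\ge N^{-1/4}$. By Prop. 5(a), $|P|=\tilde O(N^{1/4})$, and the other entries contribute $\tilde O(N^{-1/4})$ to $\theta_p$. Parts (b) and (c) give
$$\theta_p\lessapprox\sum_{q\in P}Q_{pq}^4\lessapprox s_p^2\min(1,|g_p|^2),\qquad s_p^2\lessapprox\min(1,|g_p|^2).$$
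In the same way, the terms with $q\neq\pi(p)$ total $\lessapprox(1-s_p^2)^2$. This proves (3), and also $\theta_p\lessapprox|g_p|^4$.

The first part of (4) is (T4) with $M=GG^T$. For the second, insert $\theta_p\lessapprox|g_p|^4$ into the identity $\psi_{l+1}=\alpha_l\psi_l+\operatorname{avg}_l\beta_p^2\theta_p$, and use the first part and (T2). ∎

Read backward, (4) turns weak agreement in a late layer into almost perfect agreement in early layers. We now convert this into a count of weights.

**Theorem 7.** Suppose $V_L\ge V>0$. Fix $\rho\in(0,1)$, $n\le L$, and a typical primed network. Among the typical networks with $\psi_{n+1}\ge\rho$, the tuple $(W^1,\dots,W^n)$ takes at most
$$2^{(C(1-\rho)^\kappa/\rho+o(1))N^2}$$
values. The constants depend only on $\sigma,\mu,\nu,V$.

*Proof.* *Step 1: early layers agree.* By (3), $0\le\psi_l\lessapprox1$. By (4) and Lem. 1(a),
$$1-\psi_{l+1}\ge(1-\psi_l)(1+\psi_l/C)-o(1).$$
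Hence $\psi_l\ge\rho-o(1)$ for $l\le n+1$, and
$$1-\psi_l\le\delta_l+o(1),\qquad \delta_l=(1-\rho)(1+\rho/C)^{-(n+1-l)}.$$
We also have $1-\psi_{l+1}\approx N^{-1}\sum_p\Omega^l_{pp}(1-\theta_p)$, and the terms are nonnegative up to negligible error. So $\operatorname{avg}_l\beta_p^2(1-\theta_p)\le\delta_{l+1}+o(1)$. Treat the nodes with $\beta_p^2\le\sqrt{\delta_{l+1}}$ separately, using Lem. 1(a) and (T5). For $l\le n$ this gives
$$e_l:=\operatorname{avg}_l(1-\theta_p)\le C\delta_{l+1}^\kappa+o(1).\tag{5}$$

*Step 2: matching nodes.* Call a node *good* if $\theta_p\ge0.8$. By (3), good nodes have $G_{p\pi(p)}^2\ge3/4$ and $s_p^2\ge3/4$. By Prop. 5(c), $\pi$ is therefore injective on good nodes. For every node $q$,
$$\sum_{p\ \mathrm{good},\ p\ne q}G_{q\pi(p)}^2\lessapprox4(1-\theta_q).\tag{6}$$
For good $q$ this follows from (3). For other $q$ the sum is at most $\theta_q\le4(1-\theta_q)$.

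For $i\in\mathcal N_l$ and good $p$, write
$$(g_i)_{\pi(p)}=A_{ip}G_{p\pi(p)}+E_{ip},\qquad E_{ip}=\sum_{q\ne p}A_{iq}G_{q\pi(p)}.$$
By (T2) and the $\ell^1$ bound on the columns of $G$,
$$\sum_{i\in\mathcal N_l}E_{ip}^2=\sum_{q\ne p}\Omega^{l-1}_{qq}G_{q\pi(p)}^2+\tilde O(N^{-1/2}).$$
Thus (6) gives $\operatorname{avg}_l\sum_{p\ \mathrm{good}}E_{ip}^2\lessapprox4(1-\psi_l)$. Also $|g_i-s_ia'_{\pi(i)}|^2\approx|g_i|^2-s_i^2$, whose average is $\lessapprox e_l$. Combining these bounds with the injectivity of $\pi$,
$$\operatorname{avg}_l\sum_{p\ \mathrm{good}}\Big(A_{ip}-\frac{s_iA'_{\pi(i)\pi(p)}}{G_{p\pi(p)}}\Big)^2\le C\delta_{l+1}^\kappa+o(1).\tag{7}$$

*Step 3: reading off the weights.* For $p\in\mathcal N_{l-1}$ we have $A_{ip}=\beta_pW^l_{ip}$. Put $t_p=1/(\beta_pG_{p\pi(p)})$ for good $p$, and $t_p=0$ otherwise. Round $s_i$ and $t_p$ to multiples of $1/N$. Estimate $\sqrt NW^l_{ip}$ by the point of $\operatorname{supp}\mu$ nearest to
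$$\sqrt N\,s_it_pA'_{\pi(i)\pi(p)} .$$
The rounding changes this number by $\tilde O(1/N)$. Given the primed network, the estimates depend only on $\pi,s,t$, for which there are $2^{O(LN\log(LN))}$ choices.

Fix $t>0$. At most a fraction $5e_{l-1}+Ct^\kappa+o(1)$ of the columns $p\in\mathcal N_{l-1}$ are not good or have $\beta_p^2\le t$. In the other columns, each wrong estimate contributes at least $t/(CN^2)$ to the left side of (7). Choose $t$ to be a small power of $\delta_{l+1}$. After decreasing $\kappa$, the fraction of wrong entries in $W^l$ is at most $C\delta_{l+1}^\kappa+o(1)$.

A Hamming ball of relative radius $d$ in $(\operatorname{supp}\mu)^{N^2}$ has at most $2^{C\sqrt dN^2}$ points. Finally, $\sum_{l\le n}\delta_{l+1}^{\kappa/2}\le C(1-\rho)^{\kappa/2}/\rho$. ∎

## V. Deep Neural Networks

We now bound $R_L(D)$ from both sides.

### A. Entropy Bound

**Theorem 8.** Suppose $V_L\ge V>0$. For every $D\in(0,1)$,
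$$R_L(D)\ge LH-\frac{CD^\kappa}{(1-D)^5},$$
where $C,\kappa$ depend only on $\sigma,\mu,\nu,V$. At any rate below the right side, the probability of success tends to $0$.

*Proof.* For typical networks, $\hat f$ has mean zero, and $\|\hat f\|\to1$ by Lem. 3, (T3) and (T5). Fix a codeword $\phi$, and consider the typical networks within distortion $DV_L$ of it. By (T5), each of their $\hat f$ has inner product at least $\sqrt{1-D}-o(1)$ with the unit vector along $\phi-E_x\phi$.

Among these networks choose a maximal set whose $\hat f$ have pairwise inner products at most $(1-D)^2$. Its size $k$ satisfies
$$k^2(1-D-o(1))\le\Big\|\sum\hat f\Big\|^2\le k(1+o(1))+k^2(1-D)^2,$$
so $k\le2/(D(1-D))$ for large $N$. By maximality, every network under consideration has $\langle\hat f,\hat f'\rangle>(1-D)^2$ for some member of this set.

By (T2) and Prop. 5(a),
$$\langle\hat f,\hat f'\rangle^2\le\frac{\|B^LG\|_F^2}{N}\cdot\frac{\|B'^L\|_F^2}{N}\approx\psi_{L+1}.$$
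So Thm. 7 applies with $n=L$ and $\rho=(1-D)^5$. By (T6), the typical networks served by $\phi$ have total probability at most
$$2^{-(LH-CD^\kappa(1-D)^{-5}-o(1))N^2}.\tag{8}$$
Summing over the codebook completes the proof. ∎

For fixed $L$ we may take $V=V_L$ and let $D\to0$. Then (8) shows, in every phase, that the random function $f$ has entropy $(LH+o(1))N^2$. No further invariance can improve the leading term of lossless coding.

The bound does not depend on there being many outputs, at least for odd activations.

**Theorem 9.** Let $\sigma$ be odd and the biases zero. Replace $f$ by the single output $N^{-1/2}\sum_i\zeta_ix^L_i$, where the $\zeta_i$ are independent uniform signs. For every $D\in(0,1)$, the rate needed for mean squared error $D$ is at least $LH-C_D$, with $C_D$ independent of $L$.

*Proof.* Take $\tau$ odd. Then all offsets vanish, $V_l=1$, and $\alpha_l=\alpha<1$ does not depend on $l$. Put $\lambda=(B^L)^T\zeta$ and $F=N^{-1/2}\sum_p\lambda_pr_p$. We add three conditions to typicality:

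- the output is within $o(1)$ of $I(F)$ in $L^2$;
- $\lambda_p=\tilde O(1)$;
- $(F,F)\approx1$, and $\operatorname{avg}_k\lambda_p^2\approx\operatorname{avg}_k\Omega^L_{pp}$ for each $k$.

They hold with probability tending to $1$ by the Markov, Hoeffding, and Hanson–Wright inequalities applied to $\zeta$.

As in Thm. 8, it suffices to count the typical networks with $(F,F')>\rho:=(1-D)^2$. By Lem. 13 in the Appendix, $(F,F')\approx\lambda^TS\lambda'/N$. Here $S$ is the identity on input nodes, vanishes between input nodes and neurons, and equals $\sum_{k\ge3}c_k^2Q_{pq}^k/\beta^2$ on neurons.

Rows and columns of $Q$ have Euclidean norm $\tilde O(1)$. Entries of $Q$ below $N^{-1/8}$ therefore contribute negligibly to the absolute row and column sums of $S$, and Prop. 5(c) applies to the rest. So $\sum_q|S_{pq}|\lessapprox|g_p|^2$ for neurons $p$, and $\sum_p|S_{pq}|\lessapprox1$. Cauchy–Schwarz and (4) give
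$$\rho^2\lessapprox\frac1N\sum_p\lambda_p^2\sum_q|S_{pq}|\lessapprox\alpha^L+\sum_{k=1}^L(1-\alpha)\alpha^{L-k}\psi_k .$$
Choose $m$ with $\alpha^m<\rho^2/4$. We may assume $L\geq m$. Then some $k>L-m$ has $\psi_k\ge\rho^2/2$. Thm. 7 bounds the number of choices for the first $L-m$ layers, and the remaining layers have at most $|\operatorname{supp}\mu|^{mN^2}$ choices. ∎

### B. Compression Algorithm

When $\chi\le1$, late layers are nearly linear. At criticality their nonlinearities accumulate, so they cannot simply be dropped. However, most of their influence travels through long matrix products, which have nearly low rank by (T7). Alg. 1 stores these products. For large $L$, set
$$m=\lceil L^{3/4}\rceil,\qquad n=\lceil L^{1-\kappa}\rceil,\qquad \epsilon=14(\ln L)/m,\qquad \eta=L^{-2},$$
where $\kappa\le1/16$ is chosen below.

> **Algorithm 1.** Compressing a network with $\chi\le1$.
>
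> 1. Store all biases, all offsets $y_i$ to accuracy $1/N$, and $W^1,\dots,W^n$ exactly.
> 2. For $l>n$, let $j(l)$ be the largest multiple of $m$ that is at most $l-m$. Store $W^lY^{l-1}\cdots Y^{j(l)+1}$ to accuracy $2\eta$ in operator norm. Do the same for $Y^L\cdots Y^{j(L)+1}$.
> 3. For every multiple $j\le L$ of $m$ and every $k\le j-m$, store $B^{j,k}$ to the same accuracy.
> 4. To decode, output the function of any typical network that has the stored description.

**Theorem 10.** Fix $D\in(0,1)$. If $\chi\le1$, then $R_L(D)\le CL^{1-\kappa}$ for all large $L$. If $\chi<1$, then $R_L(D)\le C\log^2(2/D)$ for all $L$.

*Proof.* *Rate.* Step 1 costs $(nH+o(1))N^2$ bits. Steps 2 and 3 store $O(L^2/m)$ matrices. By (T7), each has $\lceil\epsilon N\rceil$th singular value at most $\eta$. By Lem. 12 in the Appendix, each costs at most $C\epsilon N^2\log L$ bits. The rate is at most $nH+C\sqrt L\log^2L$.

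*Distortion.* Take two typical networks with the same description. Their coefficients $c_0(i),c(i)$ agree to within $\tilde O(1/N)$. Let
$$M_{pq}=(r_p-r'_p,\,r_q-r'_q),\qquad U_l=\operatorname{tr}(\Omega^lM)/N .$$
By Prop. 5(a), $M$ satisfies the hypotheses of (T4). We have $U_n=0$ and
$$U_l=\alpha_lU_{l-1}+\operatorname{avg}_l\beta_i^2M_{ii}.$$

By Prop. 5(b), $\beta_i^2M_{ii}\approx2\sum_{k\ge2}c_k(i)^2(1-Q_{ii}^k)$, where $Q_{ii}$ may be clipped to $[-1,1]$. The coupling in (T5) replaces $c(i)$ by coefficients of $\sigma$ at average cost $o(1)$. Since $1-Q^k\le k(1-Q)$, Lem. 1(b) gives
$$\operatorname{avg}_l\beta_i^2M_{ii}\le\operatorname{avg}_l\gamma(i)\,(z_i-z'_i,z_i-z'_i)+o(1)\tag{9}$$
for some numbers $0\le\gamma(i)\le C$ with average at most $C/l$.

Now $z_i-z'_i=\sum_pA_{ip}(r_p-r'_p)+\sum_p(A_{ip}-A'_{ip})r'_p$. By Prop. 5 applied to the primed network and itself, the Gram matrix $G'$ of the $r'_p$ satisfies $\|G'-I\|_F^2=\tilde O(N^{1/2})$. Also $\|A^l-A'^l\|=\tilde O(1)$. Hence
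$$(z_i-z'_i,z_i-z'_i)\le2a_i^TMa_i+2|a_i-a'_i|^2,\tag{10}$$
up to an error whose average absolute value is $\tilde O(N^{-1/4})$. By (T4), $a_i^TMa_i$ may be replaced by $U_{l-1}$ with an error of the same size.

For $l>n$, call layer $k<l$ *far* if $k\le j(l)-m$, and *near* otherwise.

- Each far block $A^{l,k}$ is a product of two stored matrices, so $\|A^{l,k}-A'^{l,k}\|_F\le8\eta\sqrt{2N}$. Far layers contribute at most $128L^{-3}$ to $\operatorname{avg}_l|a_i-a'_i|^2$.
- There are at most $3m$ near layers. Apply (T4) to the projection onto them. Up to negligible mean square error, the near parts of $a_i$ and $a'_i$ have squared norm at most $\sum_{k\ \mathrm{near}}(1-\alpha_k)\le Cm/n+o(1)$.

Inserting these bounds into (9) and (10),
$$U_l\le(1+C/l)U_{l-1}+Cm/n^2+o(1).$$
Therefore $U_L\le C(L/n)^C\,Lm/n^2+o(1)$. For small enough $\kappa$ this is at most $CL^{-1/8}+o(1)$. The same decomposition applied to $B^L$, with (T2) in place of (T4), gives
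$$\|\hat f-\hat f'\|^2\le2U_L+Cm/n+o(1).$$
For large $L$ this is below $D/2$, and (T5) shows that the code succeeds.

*Ordered phase.* Take $n=\lceil C\log(2/D)\rceil$, and assume $L>n$, since otherwise lossless coding suffices. Perform Step 1. Then store the first $n+1$ blocks of $B^L$ jointly, to Frobenius accuracy $\sqrt{DN}/8$. A volume bound shows that this costs at most $CnN^2\log(2/D)$ bits.

Two networks with the same description share all residuals in layers $0,\dots,n$. These contribute at most $\sqrt D/4+o(1)$ to $\|\hat f-\hat f'\|$. In each network, the later residuals contribute a function of squared norm at most $\sum_{l>n}(1-\alpha_l)+o(1)$. By Lem. 1(b), this is at most $D/16+o(1)$ when the constant defining $n$ is large. So $\|\hat f-\hat f'\|\le3\sqrt D/4+o(1)$. ∎

### C. Phase Transition

**Theorem 11.** For every $D\in(0,1)$, the number of bits per weight satisfies
$$\lim_{L\to\infty}\frac{R_L(D)}{L}=\begin{cases}H,&\chi>1,\\[2pt]0,&\chi\le1.\end{cases}$$
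Moreover, $LH-R_L(D)$ is bounded in $L$ when $\chi>1$, and $R_L(D)$ is bounded in $L$ when $\chi<1$. In every phase, $R_L(D)\to LH$ as $D\to0$ with $L$ fixed.

*Proof.* For $\chi>1$, apply Thm. 8 with $V=\inf_lV_l>0$ and recall that $R_L(D)\le LH$. For $\chi\le1$, apply Thm. 10. The last statement is Thm. 8 with $V=V_L$. ∎

For example, binarized and quantized activations have $\chi=\infty$, so such networks need the full $H$ bits per weight. So do normalized tanh networks without biases, since $K(0)=0$ forces $\chi>1$.

For normalized ReLU with a constant bias $b$, Gaussian integration by parts gives
$$\frac1\chi=1+b\,\frac{E(Z+b)_+}{P(Z>-b)} .$$
A very deep ReLU network thus needs vanishingly few bits per weight when $b\ge0$, and all $H$ bits when $b<0$, however small $|b|$ is.

## VI. Conclusion

For wide random networks with discrete weights, the edge of chaos is also the boundary of compressibility. On its chaotic side, no pruning, distillation, or change of architecture improves the per-weight rate of lossless coding as depth grows. On the other side, and on the boundary itself, almost all of those bits can be removed.

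The results assume independent centered weights and Gaussian inputs, and width tends to infinity before depth. They make no claim about trained networks, and Alg. 1 is not computationally efficient. The true order of $R_L(D)$ at criticality remains open, as does the single-output bound for activations that are not odd.

## Appendix

*Proof of Lem. 4.* **Replacing $\sigma$ by $\tau$.** Run both activations with the same weights, biases, and input. By Khintchine's inequality, all moments of the node values are bounded in $N$. Given the previous layer, the pairs of weighted sums are independent across nodes. The Lyapunov central limit theorem and the law of large numbers show inductively that, in layer $l$, their empirical law tends to that of standard Gaussians $(Z,Z')$ with correlation $\rho_{l-1}$. Here $\rho_0=1$ and $\rho_l=E\,\sigma(Z+b)\tau(Z'+b)$.

The expected squared distance between the two outputs thus tends to $2(1-\rho_L)$, which vanishes as $\tau\to\sigma$. The $V_l$ converge as well. The law of $c$ converges in 2-Wasserstein distance, because the left side of (1) converges in $L^2$ jointly in its Gaussian variables. By a diagonal argument, it remains to treat a fixed polynomial $\tau$ of degree at least $2$.

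**(T1) and (T2).** We induct on $l$, carrying two additional statements:
$$\operatorname{avg}_lc_0(i)^2=1-V_l+\tilde O(N^{-1/2}),\qquad \sum_{i\in\mathcal N_l}c_0(i)B_{ip}=\tilde O(1).\tag{11}$$
Condition on the layers before $l$. Let $w$ be a row of $\sqrt NW^l$, and let $B_p$ be column $p$ of $B^{l-1}$. For this row,
$$y=\langle w,c_0\rangle/\sqrt N,\qquad X_p:=\sqrt NA_{ip}=\langle w,B_p\rangle .$$
By Hoeffding's inequality these are $\tilde O(1)$, except with probability smaller than any power of $1/N$. The standard bound $\|W^l\|\le C$ holds with probability tending to $1$. The top Hermite coefficient in (1) is nonzero and independent of $(y,b)$, which bounds $1/\beta_i$. This proves (T1).

By truncation and Hoeffding's inequality, the average over rows of any fixed polynomial in $b$, $y$, and boundedly many $X_p$ is within $\tilde O(N^{-1/2})$ of its mean. This holds simultaneously for all choices of indices.

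The joint cumulant of $\langle w,u^1\rangle,\dots,\langle w,u^k\rangle$ is the $k$th cumulant of $\mu$ times $\sum_ju^1_j\cdots u^k_j$. The coefficients of $y$ are $\tilde O(N^{-1/2})$, so every cumulant of order at least $3$ that involves $y$ is $\tilde O(N^{-1/2})$. By (11), so is $\operatorname{Cov}(y,X_p)$. Up to $\tilde O(N^{-1/2})$, the means may therefore be computed as if $y\sim\mathcal N(0,1-V_{l-1})$ were independent of the $X_p$.

Apply this to $c_0^2$, $\beta^2$, $|c|^2$, $c_0c_1X_p$, $X_pX_q$, and $c_1^2X_pX_q$. This yields (11) and (T2) for columns in earlier layers. For columns in layer $l$, they follow directly from (T1). The same computation gives convergence of all empirical moments of $(y_i,b_i)$, and hence the second part of (T5).

**(T3).** The Hanson–Wright inequality [18] gives $w^T\Gamma w=\operatorname{tr}\Gamma+\tilde O(\|\Gamma\|_F)$, with failure probability smaller than any power of $1/N$. Use it for $\Gamma=B^{l-1}(B^{l-1})^T$ and for $\Gamma=((h_p,h_q))_{p,q\in\mathcal N_{l-1}}$. Both have norm $\tilde O(1)$, by (T1) and Lem. 2(a). Both have trace $N+\tilde O(\sqrt N)$, by (T2) and Lem. 3. This handles $i=j$. If $i\ne j$ and $j$ is in no later layer than $i$, both inner products are linear in the row $w$ of $i$. Their coefficient vectors have norm $\tilde O(N^{-1/2})$, and Hoeffding's inequality applies.

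**(T4).** Let $\xi^{pq}=X_pX_q-\Omega^{l-1}_{pq}$, and suppose $\{p,q\}\ne\{p',q'\}$. Expand $E[X_pX_qX_{p'}X_{q'}]$ into three pairings and a fourth cumulant. The two pairings that separate $p$ from $q$ are $\tilde O(N^{-1/2})$ by (T2). The cumulant is also $\tilde O(N^{-1/2})$. Indeed, two of the four columns are distinct, and the entrywise product of two distinct columns of $B^{l-1}$ has entries $\tilde O(N^{-1/2})$. Hence
$$\operatorname{avg}_l\xi^{pq}\xi^{p'q'}=\tilde O(N^{-1/2}).$$
This event does not involve $M$. On it, the left side of (T4) is
$$\frac1{N^2}\sum M_{pq}M_{p'q'}\operatorname{avg}_l\xi^{pq}\xi^{p'q'}=\frac1{N^2}\tilde O\Big(N^{-1/2}\big(\textstyle\sum|M_{pq}|\big)^2+\sum M_{pq}^2\Big)=\tilde O(N^{-1/2}).$$

**(T5) and (T6).** We claim that node $i\in\mathcal N_l$ of the $\tau$-network is within $\tilde O(N^{-1/2})$ of $c_0(i)+\sqrt{V_l}I(h_i)$ in $L^2$. The errors in layer $l-1$ are independent of $W^l$. Hanson–Wright, applied to their Gram matrix, shows that the weighted sum at node $i$ is within $\tilde O(N^{-1/2})$ of $y_i+\sqrt{V_{l-1}}I(z_i)$. By equivalence of norms, applying $\tau$ preserves this accuracy. Now (1) and Lem. 3 prove the claim. Property (T6) is the law of large numbers.

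**(T7).** The Frobenius bounds follow from the diagonal entries in (T2), divided by $\beta_p^2$ where needed. Let $d=\lceil\epsilon N\rceil$, and let $\mathrm e_d(\Gamma)$ be the $d$th elementary symmetric function of the eigenvalues of $\Gamma$.

Given the earlier layers, the rows of $\sqrt NY^l$ are independent with second moment matrix $\Sigma=E[c_1^2ww^T]$. The variables $w_pw_q-\delta_{pq}$, $p\le q$, are orthogonal with bounded variance. Bessel's inequality therefore gives $\|\Sigma-(Ec_1^2)I\|_F=\tilde O(1)$. Since $Ec_1^2\le1+o(1)$, the top $d$ eigenvalues of $\Sigma$ have product at most $e^{o(N)}$. For $X$ determined by earlier layers, the Cauchy–Binet formula gives
$$E\,\mathrm e_d\big(X^T(Y^l)^TY^lX\big)=\binom Nd\frac{d!}{N^d}\,\mathrm e_d(X^T\Sigma X)\le e^{-d^2/(2N)+o(N)}\,\mathrm e_d(X^TX).$$
The same holds with $W^l$ in place of $Y^l$.

Start from $X=I$ or $X=\operatorname{diag}(\beta_p)$. Maclaurin's inequality gives $\mathrm e_d(X^TX)\le(e/\epsilon)^de^{o(N)}$ in both cases. Apply Markov's inequality with a factor $N$ at each layer. Since $\mathrm e_d(P^TP)$ is at least the $2d$th power of the $d$th singular value of $P$, (T7) follows. ∎

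**Lemma 12.** Let $\eta\le1$. The $N\times N$ matrices with $\|P\|_F^2\le2N$ and $d$th singular value at most $\eta$ have a $2\eta$-net in operator norm of size at most $2^{CNd\log(2N/(d\eta))}$.

*Proof.* Discard the singular values after the $d$th. For $j\geq0$, group those with index in $(d2^{-j-1},d2^{-j}]$. This piece has rank $r\le d2^{-j}$ and norm at most $a_j=(2^{j+2}N/d)^{1/2}$. Factor it as $XY^T$, where $X,Y$ are $N\times r$ with norm at most $\sqrt{a_j}$. The volume bound for $X$ and $Y$ describes it to accuracy $\eta2^{-j-1}$ with $2Nr\log(C2^ja_j/\eta)$ bits. Sum over $j$. ∎

**Lemma 13.** Let $\tau$ be odd and the biases zero. For two typical networks and any $\lambda_p,\lambda'_q=\tilde O(1)$,
$$\sum_{\text{neurons }p,q}\lambda_p\lambda'_q\Big(G_{pq}-\sum_{k\ge3}\frac{c_k^2}{\beta^2}Q_{pq}^k\Big)=\tilde O(N^{1/2}).$$

*Proof.* The subtracted term is exactly the contribution of the bijections that pair whole factors. What remains is a sum of $\tilde O(1)$ Euclidean inner products $\langle T,T'\rangle$. Here $T=\sum_pv_p$ and $T'=\sum_qv'_q$ come from product families on the same legs whose partitions into factors differ.

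Each of $T,T'$ is a tensor network on a rooted tree. Its leaves are the legs, its internal vertices carry summation indices, and its edges carry admissible matrices. Every internal vertex has an odd number of children, at least three. So the total number of leaves is odd, and the side of an edge away from the root is the side with an odd number of leaves. The factors at the root are the maximal odd sides. It follows that the two trees have different sets of edge splits. By symmetry, assume that $(S,S^c)$ is an edge split of $T$ but not of $T'$.

Transposes of admissible matrices are admissible, so either tree can be rerooted at any internal vertex. The edge defining $S$ joins two internal vertices, because single leaves are split off in both trees. Cutting it gives
$$T=\sum_{p,q}A_{pq}\,u_p\otimes\tilde u_q,$$
where $A$ is admissible and $u,\tilde u$ are product families on $S$ and $S^c$. By Lem. 2(a), $T^S$ has rank at most $N$ and norm $\tilde O(1)$.

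**Case 1.** Some edge of $T'$ has legs of both $S$ and $S^c$ on each side. Cut $T'$ at that edge and apply Lem. 2(b) once to each side. This gives $\|(T')^S\|=\tilde O(N^{-1/2})$, so $\langle T,T'\rangle=\tilde O(N^{1/2})$.

**Case 2.** Otherwise, every edge of $T'$ has exactly one side contained in $S$ or in $S^c$. Orient each edge away from that side, and take a sink. It is an internal vertex, and each of its branches lies in $S$ or in $S^c$. There are at least two branches of each kind, since $S$ is not an edge split of $T'$. Thus $T'=\sum_ju'_j\otimes\tilde u'_j$ for product families on $S$ and $S^c$. By Lem. 2(d),
$$|\langle T,T'\rangle|\le\max|A_{pq}|\sum_j\Big(\sum_p|\langle u_p,u'_j\rangle|\Big)\Big(\sum_q|\langle\tilde u_q,\tilde u'_j\rangle|\Big)=\tilde O(N^{1/2}).\qquad∎$$
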